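\documentclass[oneside,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{df}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}^2}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\supp}{\operatorname{supp}}
\begin{document}
\title[Stackelberg--Nash control with three leaders or one]{Stackelberg--Nash control of stochastic parabolic equations with dynamic boundary conditions: arbitrary cost parameters and conditions for a single leader}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a hierarchical control problem for a forward stochastic heat equation with dynamic boundary conditions. Finitely many followers track targets that decay rapidly at the final time, and the leaders must bring the state to rest. Under a rank condition on the observation regions, three leaders achieve this, at some Nash equilibrium, for all positive cost parameters. Our main result removes the two leaders acting in the diffusion. It applies when the coefficients are deterministic and the noise coefficient is space-independent, except on a compact set lying in the leader's region or inside the followers' regions, away from their boundaries. Near that set the coefficients may be any bounded adapted processes that are regular enough in space. Random space-independent coefficients are covered under an additional geometric condition. The key tool is a local Carleman estimate in which the It\^o terms of a backward and a forward equation cancel to leading order.
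\end{abstract}
\maketitle

\section{Introduction}
When several agents act on one diffusion process with different aims, their controls form a game. In the Stackelberg--Nash scheme the leaders move first. The followers answer with a Nash equilibrium, that is, with controls from which none of them gains by deviating alone. The leaders anticipate this answer and try to steer the state exactly to zero.

For deterministic heat equations this problem was solved in \cite{AFS} when the followers observe a common region, and in \cite{AFGS} for two regions that differ inside the leader's region. Dynamic boundary conditions were treated in \cite{BMO}. The closest work to ours is that of Oukdach, Boulite, Elgrou and Maniar \cite[Theorem 2.1]{OBEM}, on the stochastic equation with dynamic boundary conditions. It assumes two followers, a common observation region meeting the leader's region, and large cost parameters $\beta_i$. It uses three leaders, two of which act in the diffusion terms, on the whole domain and on the whole boundary. Related stochastic problems are studied in \cite{EO1,EO2,EOR,OBEM2,YZ}. To our knowledge, all hierarchical null controllability results for forward stochastic parabolic equations use leaders in the diffusion. The case of one leader is posed as open in \cite[Section 7]{OBEM}, already for space-independent coefficients, and in \cite[Remark 1.1]{OBEM2}.

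The difficulty is present even without followers. Tang and Zhang \cite{TZ} use a second control in the diffusion. One drift control suffices for space-independent coefficients \cite{Lu}, for analytic noise coefficients on the torus \cite{LW}, and for certain cylindrical noises \cite{HP}. Huang and Liu \cite{HL} recently showed, on an interval with Dirichlet conditions, that it does not suffice for a smooth compactly supported noise coefficient.

We prove two theorems, both for any number of followers and under a rank condition on the observation regions. Theorem \ref{T1} keeps three leaders and bounded adapted coefficients, and needs no largeness of the $\beta_i$. It contains the main theorem of \cite{OBEM}. Theorem \ref{T2}, the main result, uses one leader, under the structural hypotheses (H1)--(H3) below and with faster decaying targets. It allows random, space-dependent coefficients, regular in space, on a compact set inside the followers' control regions. Thus followers who pursue only their own objectives can replace the controls in the diffusion.

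The main new idea is the following. The adjoint system couples a backward unknown $\phi$ with a forward unknown $h$ whose source is $p\phi$. Inside a follower's region $p$ is a positive constant, and there $\phi+\frac2p\Delta h$ solves a \emph{forward} equation with nearly the same martingale part as $\phi$. The It\^o terms of the two Carleman estimates have opposite signs and cancel up to absorbable errors. Elsewhere we reduce to deterministic systems by martingale representation.

Several other devices are borrowed. Weights that agree outside the control region come from \cite{AFGS}, and weights that increase near the initial time from \cite{BEG}. We propagate interpolation inequalities as in \cite{LR}, sum them as in \cite{Mi}, and conclude by duality as in \cite{FI}.

Section \ref{s2} states the results and Section \ref{s3} collects facts on well-posedness. Section \ref{s4} treats the Nash equilibrium. The Carleman estimates are in Section \ref{s5}, and the theorems are proved in Section \ref{s6}. Section \ref{s7} discusses what remains open.

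\section{Problem formulation and the main results}\label{s2}
Let $T>0$ and let $G\subset\R^N$, $N\ge2$, be a bounded connected open set with smooth boundary $\Gamma$. Let $m\ge1$ and let $G_0$, $G_i$, $G_{i,d}$ ($1\le i\le m$) be nonempty open subsets of $G$. Set
$$Q=(0,T)\times G,\qquad \Sigma=(0,T)\times\Gamma,\qquad G_f=\bigcup_{i=1}^mG_i,\qquad G_d=\bigcup_{i=1}^mG_{i,d}.$$
Let $W$ be a real Brownian motion with augmented natural filtration $\{\F_t\}$. The subscript $\F$ indicates spaces of adapted processes. We put
$$\LL=L^2(G)\times L^2(\Gamma),\qquad \HH^k=\{(y,y_\Gamma)\in H^k(G)\times H^k(\Gamma):y_\Gamma=y|_\Gamma\},\qquad \mathcal H=L^2_\F(0,T;\LL).$$
We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for $L^2$ norms and products in space, and $\|\cdot\|$ and $(\cdot,\cdot)$ for those in probability, time and space.

The state $Y=(y,y_\Gamma)$ solves
\begin{equation}\label{state}
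\begin{cases}
dy-\Delta y\,dt=\big[a_1y+\chi_{G_0}u_1+\sum_{i=1}^m\chi_{G_i}v_i\big]dt+(a_2y+u_2)\,dW&\text{in }Q,\\
dy_\Gamma-\Delta_\Gamma y_\Gamma\,dt+\partial_\nu y\,dt=b_1y_\Gamma\,dt+(b_2y_\Gamma+u_3)\,dW&\text{on }\Sigma,\\
y_\Gamma=y|_\Gamma\ \text{ on }\Sigma,\qquad Y(0)=Y_0\in L^2_{\F_0}(\Omega;\LL),
\end{cases}
\end{equation}
where $a_1,a_2\in L^\infty_\F(0,T;L^\infty(G))$ and $b_1,b_2\in L^\infty_\F(0,T;L^\infty(\Gamma))$. The leaders are $u_1\in L^2_\F(0,T;L^2(G_0))$ and $(u_2,u_3)\in\mathcal H$. The followers are $v_i\in L^2_\F(0,T;L^2(G_i))$. Given $\alpha_i,\beta_i>0$ and targets $y_{i,d}\in L^2_\F(0,T;L^2(G_{i,d}))$, the costs are
$$J=\frac12\sum_{j=1}^3\|u_j\|^2,\qquad J_i=\frac{\alpha_i}2\|\chi_{G_{i,d}}(y-y_{i,d})\|^2+\frac{\beta_i}2\|v_i\|^2.$$
For fixed leaders, $(v_1,\dots,v_m)$ is a \emph{Nash equilibrium} if each $v_i$ minimizes $J_i$ when the other controls are frozen.

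\begin{df}
System \eqref{state} is Stackelberg--Nash null controllable with weight $\rho=\rho(t)$ if there is $C>0$ with the following property. For every $Y_0$ and all targets with $\|\rho y_{i,d}\|<\infty$, there are leaders and an associated Nash equilibrium such that $Y(T)=0$ almost surely and
$$J\le C\Big(\E|Y_0|^2+\sum_{i=1}^m\|\rho y_{i,d}\|^2\Big).$$
\end{df}

Let $\mathbf e(x)=(\chi_{G_{1,d}}(x),\dots,\chi_{G_{m,d}}(x))\in\R^m$. Our rank condition is that, for some connected component $G_*$ of $G_0$,
\begin{equation}\label{rank}
\operatorname{span}\Big\{\mathbf e(x):x\in G_*\setminus\bigcup_{i=1}^m\partial G_{i,d}\Big\}=\operatorname{span}\{\mathbf e(x):x\in G\}.
\end{equation}
If all the $G_{i,d}$ coincide, this is the assumption $G_d\cap G_0\neq\emptyset$ of \cite{OBEM}. For $m=2$ it also holds if $G_*$ meets both $G_{2,d}$ and $G_{1,d}\setminus\overline{G_{2,d}}$.

\begin{thm}\label{T1}
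Assume \eqref{rank}. For all $\alpha_i,\beta_i>0$ there is $\kappa>0$ such that \eqref{state} is Stackelberg--Nash null controllable with weight $\rho(t)=e^{\kappa/(T-t)}$.
\end{thm}

For the second theorem we assume that there is a compact, possibly empty, set
$$K\subset G_0\cup\Big(G_f\setminus\bigcup_{i=1}^m\partial G_i\Big)$$
with the following properties.
\begin{itemize}
\item[(H1)] There are $\sigma,c\in L^\infty_\F(0,T;\R)$ and deterministic $\bar a\in L^\infty(Q)$, $\bar b\in L^\infty(\Sigma)$ such that
$$a_2=\sigma,\quad a_1=\bar a+c-\tfrac12\sigma^2\quad\text{in }G\setminus K,\qquad b_2=\sigma,\quad b_1=\bar b+c-\tfrac12\sigma^2\quad\text{on }\Gamma.$$
\item[(H2)] On an open neighborhood $V_K$ of $K$, we have $a_1\in L^\infty_\F(0,T;W^{2,\infty}(V_K))$ and $a_2\in L^\infty_\F(0,T;W^{3,\infty}(V_K))$.
\item[(H3)] Either $c\equiv0$, or else $\overline{G_d}\subset G$ and $\overline{G_f}\cap\overline{G_d}\subset K$.
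\end{itemize}

\begin{thm}\label{T2}
Assume \eqref{rank} and {\rm(H1)--(H3)}. For all $\alpha_i,\beta_i>0$ there is $\kappa>0$ such that \eqref{state} is Stackelberg--Nash null controllable with weight $\rho(t)=e^{\kappa/(T-t)^2}$ and with
$$u_2\equiv0,\qquad u_3\equiv0.$$
\end{thm}

\begin{rmk}\rm
If the $G_{i,d}$ coincide, or if the $\beta_i$ are large, the equilibrium is unique and is a continuous affine function of the leaders (Proposition \ref{nash}). In either theorem the successful leaders then form a nonempty closed affine set, on which $J$ has a unique minimizer. We do not claim uniqueness of the equilibrium in the other cases.
\end{rmk}

\begin{rmk}\label{examples}\rm
Under \eqref{rank}, Theorem \ref{T2} covers the following situations.
\begin{enumerate}
\item The potentials $a_1(t,x)$, $b_1(t,x)$ and the noise coefficient $a_2=b_2=\sigma(t)$ are deterministic, and the $G_i$ are arbitrary. Take $K=\emptyset$ and $c=0$.
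\item The coefficients $a_1=b_1$ and $a_2=b_2$ are bounded adapted scalar processes, $\overline{G_d}\subset G$, and $\overline{G_d}\cap\partial G_i\subset G_0$ for $1\le i\le m$. Take $K=\overline{G_f}\cap\overline{G_d}$.
\item We have $a_1=b_1=b_2=0$, and $a_2\in L^\infty_\F(0,T;W^{3,\infty}(G))$ is supported in a fixed compact subset of $G_f\setminus\bigcup_{i=1}^m\partial G_i$. This set may be far from $G_0$.
\end{enumerate}
\end{rmk}

\section{Well-posedness of the equations}\label{s3}
The operator $\A(y,y_\Gamma)=(\Delta y,\Delta_\Gamma y_\Gamma-\partial_\nu y)$ with domain $\HH^2$ is self-adjoint and nonpositive on $\LL$, with form domain $\HH^1$ \cite{MMS}. Let $B_j=\operatorname{diag}(a_j,b_j)$. A function $f$ on a subset of $G$ is extended by zero and identified with $(f,0)$. Carleman weights multiply both components of a pair. Any other multiplier $q\in L^\infty(G)$ acts by $q(y,y_\Gamma)=(qy,0)$. On subsets of $G$, one letter denotes both a pair and its first component.

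For $f,U,F\in\mathcal H$ and $\phi_T\in L^2_{\F_T}(\Omega;\LL)$, the equations
\begin{align}
dY&=(\A Y+B_1Y+f)\,dt+(B_2Y+U)\,dW,&Y(0)&=Y_0,\label{fw}\\
d\phi&=-(\A\phi+B_1\phi+B_2\Phi+F)\,dt+\Phi\,dW,&\phi(T)&=\phi_T\label{bw}
\end{align}
have unique solutions, with $Y,\phi\in L^2_\F(\Omega;C([0,T];\LL))\cap L^2_\F(0,T;\HH^1)$ and $\Phi\in\mathcal H$; see \cite[Section 3]{OBEM}. It\^o's formula gives, uniformly in $0\le s<t\le T$,
\begin{align}
\sup_{[s,t]}\E|Y|^2+\E\int_s^t|Y|_{\HH^1}^2&\le C\,\E\Big(|Y(s)|^2+\int_s^t(|f|^2+|U|^2)\Big),\label{ef}\\
\sup_{[s,t]}\E|\phi|^2+\E\int_s^t(|\phi|_{\HH^1}^2+|\Phi|^2)&\le C\,\E\Big(|\phi(t)|^2+\int_s^t|F|^2\Big),\label{eb}
\end{align}
as well as the duality relation
\begin{equation}\label{dual}
\E\langle Y(T),\phi_T\rangle+(Y,F)=\E\langle Y_0,\phi(0)\rangle+(f,\phi)+(U,\Phi).
\end{equation}
Let $S\in\mathcal L(\mathcal H)$ map $f$ to $Y$ when $Y_0=0$ and $U=0$. By \eqref{dual}, $S^*$ maps $F$ to $\phi$ when $\phi_T=0$.

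We also use the standard regularity estimates for $dz=(\pm\Delta z+f)\,dt+g\,dW$ in $(0,t_1)\times\R^N$, obtained from It\^o's formula after a Fourier transform:
\begin{equation}\label{reg}
\begin{aligned}
\|z\|_{H^{j+2}}&\le C(\|f\|_{H^j}+\|g\|_{H^{j+1}})&&\text{for the sign $+$, if }z(0)=0,\\
\|z\|_{H^2}+\|g\|_{H^1}&\le C\|f\|&&\text{for the sign $-$, if }z(t_1)=0.
\end{aligned}
\end{equation}
Here $\|\cdot\|_{H^j}$ is the norm of $L^2_\F(0,t_1;H^j(\R^N))$.

\section{Existence, uniqueness, and characterization of Nash equilibria}\label{s4}
\begin{prop}\label{nash}
The controls $v_1,\dots,v_m$, with state $Y$, form a Nash equilibrium if and only if
\begin{equation}\label{ne}
v_i=-\frac{\alpha_i}{\beta_i}\chi_{G_i}S^*\chi_{G_{i,d}}(Y-y_{i,d}),\qquad 1\le i\le m.
\end{equation}
Suppose that the $G_{i,d}$ coincide, or that $\beta_i>m\alpha_i\|S\|^2_{\mathcal L(\mathcal H)}$ for all $i$. Then every choice of leaders has exactly one equilibrium, which depends affinely and continuously on the leaders.
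\end{prop}
\begin{proof}
The cost $J_i$ is convex and quadratic in $v_i$, and \eqref{ne} is its Euler equation. The system \eqref{ne} reads $\mathbf Mv=w$, where $w$ is a continuous affine function of the leaders and
$$(\mathbf Mv,\tilde v)=\sum_i\frac{\beta_i}{\alpha_i}(v_i,\tilde v_i)+\sum_{i,j}(\chi_{G_{i,d}}Sv_j,S\tilde v_i).$$
Take $\tilde v=v$. If the regions coincide, the double sum equals $\|\chi_{G_d}S\sum_jv_j\|^2$. In general its modulus is at most $m\|S\|_{\mathcal L(\mathcal H)}^2\sum_i\|v_i\|^2$. In both cases of the statement the Lax--Milgram theorem applies.
\end{proof}

From now on \eqref{rank} is assumed. Choose $x_1,\dots,x_r\in G_*\setminus\bigcup_i\partial G_{i,d}$ such that the $\mathbf e(x_k)$ form a basis of the space in \eqref{rank}. Choose balls $\omega_k\Subset G_*$ centered at $x_k$ on which $\mathbf e$ is constant. Define $d_k,p_k\in L^\infty(G)$ by
$$\mathbf e(x)=\sum_{k=1}^rd_k(x)\mathbf e(x_k),\qquad p_k=\sum_{i=1}^m\frac{\alpha_i}{\beta_i}\chi_{G_{i,d}}(x_k)\,\chi_{G_i}.$$
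Then $d_l=\delta_{kl}$ on $\omega_k$, $d_k=0$ outside $G_d$, and $p_k=0$ outside $G_f$. Each $G_{i,d}$ is nonempty, so it contains some $x_k$. Consequently,
\begin{equation}\label{pconst}
\text{near each point of }G_f\setminus\textstyle\bigcup_{i=1}^m\partial G_i,\text{ some $p_j$ is a positive constant.}
\end{equation}
Inserting \eqref{ne} in \eqref{state} gives the optimality system. It is \eqref{fw} with $U=(u_2,u_3)$ and
\begin{equation}\label{opt}
f=\chi_{G_0}u_1-\mathcal PY+f_d,\qquad \mathcal P=\sum_kp_kS^*d_k,\qquad f_d=\sum_i\frac{\alpha_i}{\beta_i}\chi_{G_i}S^*y_{i,d}.
\end{equation}

We write the adjoint system with a residual, so that its solvability is never needed. For arbitrary data $(\phi_T,F)$, let $(\phi,\Phi)$ solve \eqref{bw}. Put $h^k=S(p_k\phi)$ and $R=F+\mathcal P^*\phi$. Then
\begin{equation}\label{adj}
\begin{cases}
d\phi=-\big(\A\phi+B_1\phi+B_2\Phi-\sum_kd_kh^k+R\big)dt+\Phi\,dW,\\
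dh^k=(\A h^k+B_1h^k+p_k\phi)\,dt+B_2h^k\,dW,\qquad h^k(0)=0.
\end{cases}
\end{equation}
The observed quantity is
$$\Ob=\|\chi_{G_0}\phi\|^2+\|R\|^2.$$
All constants below are independent of $(\phi_T,F)$.

Let $\xi\in C^2_c([0,T]\times\omega_k)$ with $\xi(T,\cdot)=0$. In It\^o's formula for $\langle\xi\phi,h^k\rangle$, the terms containing $a_1$ and $a_2\Phi$ cancel. We are left with
\begin{equation}\label{loc}
\E\int_Q\xi|h^k|^2=\E\int_Q\Big[\xi Rh^k-\xi p_k\phi^2+\phi\big((\Delta\xi-\xi_t)h^k+2\nabla\xi\cdot\nabla h^k\big)\Big].
\end{equation}

The next lemma replaces the largeness of the $\beta_i$.

\begin{lm}\label{short}
There are $\varepsilon_0,C>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, and let the equations in \eqref{adj} hold on $(s,s+2\varepsilon)\subset(0,T)$, with an extra drift $f_k$ in $dh^k$ and with $h^k(s)=0$. Then
$$\sup_{[s,s+\varepsilon]}\E|\phi|^2\le\frac C\varepsilon\E\int_{s+\varepsilon}^{s+2\varepsilon}|\phi|^2+C\mathcal D,\qquad\mathcal D=\E\int_s^{s+2\varepsilon}\Big(|R|^2+\sum_k|f_k|^2\Big).$$
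\end{lm}
\begin{proof}
Let $t\in(s+\varepsilon,s+2\varepsilon)$ and $M=\sup_{[s,t]}\E|\phi|^2$. By \eqref{ef}, $\E|h^k|^2\le C(\varepsilon M+\mathcal D)$ on $[s,t]$. By \eqref{eb}, $M\le C(\E|\phi(t)|^2+\varepsilon^2M+\mathcal D)$. Absorb $C\varepsilon^2M$ and average over $t$.
\end{proof}

\section{Carleman estimates}\label{s5}
For a ball $D$, we denote by $\frac12D$ the concentric ball of half the radius.

\subsection{Global estimates}
Let $G'\Subset\omega\Subset G$ be nonempty open sets. Let $\eta\in C^4(\overline G)$ be positive in $G$, zero on $\Gamma$, and without critical points in $\overline G\setminus G'$. Such functions exist \cite{FI}. Set
$$\varphi=\frac{e^{\mu\eta}}{t(T-t)},\qquad\theta=\exp\Big(\lambda\frac{e^{\mu\eta}-e^{2\mu|\eta|_\infty}}{t(T-t)}\Big),\qquad\mathcal I(z)=\lambda^3\|\theta\varphi^{3/2}z\|^2+\lambda\E\int_Q\theta^2\varphi|\nabla z|^2.$$
Part (i) of the next lemma is contained in \cite[Theorems 3.1 and 4.1]{BBEM}, recalled in \cite[Lemmas 5.2 and 5.3]{OBEM}. For part (ii), see \cite{KM} and \cite[Lemma 3.2]{BBEM2}.

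\begin{lm}\label{known}
Fix $\mu$ sufficiently large.

{\rm(i)} There are $C,\lambda_0$ such that, for $\lambda\ge\lambda_0$, every solution of $dz=(\pm\A z+f)\,dt+g\,dW$ with $f,g\in\mathcal H$ satisfies
$$\mathcal I(z)\le C\Big(\lambda^3\E\int_0^T\!\!\int_\omega\theta^2\varphi^3z^2+\|\theta f\|^2+\lambda^2\|\theta\varphi g\|^2\Big).$$

{\rm(ii)} For deterministic solutions one can take $\lambda_0=C_0(T+T^2)$, with $\mu$, $C$ and $C_0$ independent of $T$.
\end{lm}

\begin{prop}\label{glob}
There is $C>0$ such that $\|e^{-C/(t(T-t))}\phi\|^2\le C(\Ob+\|\Phi\|^2)$.
\end{prop}
\begin{proof}
Since $G_*$ is connected, there are diffeomorphisms $\Xi_k$ of $\overline G$, equal to the identity outside a compact set $K_0\subset G_*$, with $\Xi_k(x_k)=x_1$. Take a ball $G'\ni x_1$ so small that $\Xi_k^{-1}(G')\Subset\frac12\omega_k$ for all $k$, and a corresponding $\eta$. Lemma \ref{known} applies to $\eta\circ\Xi_k$ with $\omega=\frac12\omega_k$ and a common $\mu$. Denote the resulting objects by $\theta_k,\varphi_k,\mathcal I_k$. The $\theta_k$ coincide outside $K_0$.

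Take $\zeta\in C_c^\infty(G_0)$ equal to $1$ near $K_0$, and put $z=\phi-\zeta\phi$. Then $\theta_k\phi=\theta_1z+\theta_k\zeta\phi$. Below, only the constants $C_\lambda$ depend on $\lambda$.

Use \eqref{loc} with $\xi=\lambda^3\theta_k^2\varphi_k^3\xi_k$, where $0\le\xi_k\in C_c^\infty(\omega_k)$ equals $1$ on $\frac12\omega_k$. Since $\xi$, $\xi_t$, $\nabla\xi$ and $\Delta\xi$ are bounded by $C_\lambda\theta_k$, we get
$$\E\int_Q\xi|h^k|^2\le C_\lambda\big(\Ob+\Ob^{1/2}\mathcal I_k(h^k)^{1/2}\big).$$
Apply Lemma \ref{known}(i) to $h^k$, and absorb the terms $B_1h^k$ and $B_2h^k$ for large $\lambda$. This gives
\begin{equation}\label{g1}
\mathcal I_k(h^k)\le C\|\theta_1z\|^2+C_\lambda\Ob.
\end{equation}

Next, let $\xi_0\in C_c^\infty(G_0\setminus K_0)$ equal $1$ on $\supp\nabla\zeta$. It\^o's formula for $|\theta_1\xi_0\phi|^2$ gives
$$\|\theta_1\xi_0\nabla\phi\|^2\le C\sum_k\|\theta_kh^k\|^2+C_\lambda(\Ob+\|\Phi\|^2).$$
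The process $z$ solves $dz=(-\A z+f)\,dt+g\,dW$ with
$$g=\Phi-\zeta\Phi,\qquad f=-B_1z-B_2g-(F-\zeta F)-[\Delta,\zeta]\phi,\qquad F=R-\sum_kd_kh^k.$$
Hence Lemma \ref{known}(i) yields, for large $\lambda$,
$$\mathcal I_1(z)\le C\sum_k\|\theta_kh^k\|^2+C_\lambda(\Ob+\|\Phi\|^2).$$
Add the inequalities \eqref{g1}, and fix $\lambda$ so large that the terms $\|\theta_1z\|^2$ and $\|\theta_kh^k\|^2$ are absorbed.
\end{proof}

In the rest of this section $0\le s<t_0<t_1=t_0+\tau\le T$, and constants do not depend on these times. With $\bar B=\operatorname{diag}(\bar a,\bar b)$, consider the deterministic system for $X=(X_0,\dots,X_r)$:
\begin{equation}\label{det}
\begin{cases}
-\partial_tX_0=(\A+\bar B)X_0-\sum_kd_kX_k+f_0,\\
\phantom{-}\partial_tX_k=(\A+\bar B)X_k+p_kX_0+f_k,\qquad X_k(s)=0\quad(1\le k\le r).
\end{cases}
\end{equation}
In \eqref{det}, the coefficients $d_k$ and $p_k$ may be any bounded functions, in particular zero.

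\begin{lm}\label{detglob}
If $X\in L^2(s,t_1;\HH^1)^{r+1}$ solves \eqref{det} and vanishes on $\omega_1$, then
$$\int_s^{t_0}|X_0|^2\le e^{C/\tau^2}\int_s^{t_1}|f|^2.$$
\end{lm}
\begin{proof}
Apply Lemma \ref{known}(ii) on $(s,t_1)$ to each component, with $\omega=\omega_1$. Since $\varphi\ge4/T^2$, one fixed large $\lambda$ absorbs all the zero-order terms. With $\varepsilon=\min(\varepsilon_0,\tau/3)$ we obtain
$$\int_{s+\varepsilon}^{t_1-\varepsilon}|X_0|^2\le e^{C/\tau^2}\int_s^{t_1}|f|^2.$$
Lemma \ref{short}, applied to \eqref{det}, covers $(s,s+\varepsilon)$.
\end{proof}

\subsection{Local estimates}\label{slocal}
Let $B\subset G$ be an open ball and let $x_0\in\partial B\cap G$. After a rigid motion, $x_0=0$ and $B=\{|x|^2<2\varrho x_N\}$, where $x_N$ is the last coordinate. Set
$$\psi(x)=x_N+Mx_N^2-|x|^2/\varrho,\qquad M=2+12/\varrho.$$
Let $D\Subset G$ be any ball centered at $0$ so small that, on $\overline D$,
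$$|\psi|\le1,\qquad M|x|<1,\qquad|\nabla\psi|^2\le2,\qquad(\partial_N\psi)^2\ge\tfrac12.$$
If $x\in\overline D\setminus\{0\}$ and $\psi(x)\ge0$, then $x_N>0$ and $|x|^2\le\varrho x_N(1+Mx_N)<2\varrho x_N$. By compactness there is $\delta\in(0,\frac12]$ such that
$$E:=\{x\in\overline D\setminus\tfrac12D:\psi(x)\ge-2\delta\}\subset B.$$
Put $V=\{x\in\frac12D:\psi(x)>-\delta\}$, and fix $\zeta_0\in C_c^\infty(D)$ equal to $1$ on $\frac12D$.

We use weights
\begin{equation}\label{ell}
\ell(t,x)=\lambda\psi(x)+\gamma(t),\qquad|\gamma'|\le2\lambda^2,\qquad|\gamma''|\le\lambda^3.
\end{equation}
With norms taken over $(s,t_1)\times D$, we write
$$[z]_0=\|e^\ell z\|,\qquad[z]_1^2=\|\nabla(e^\ell z)\|^2+\lambda^2[z]_0^2,\qquad L_\pm=\Delta+\lambda^2|\nabla\psi|^2\pm\gamma'.$$
For $w\in H^1_0(D)$ we have
\begin{equation}\label{form}
\langle L_\pm w,w\rangle\le4\lambda^2|w|^2-|\nabla w|^2.
\end{equation}
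We call $z$ an \emph{admissible} solution of $dz=(\pm\Delta z+f)\,dt+g\,dW$ if $z(t_1)=0$, if $z$ is supported in a fixed compact subset of $D$, and if $z$, $g$, $f$ are adapted and square integrable with values in $H^2$, $H^1$, $L^2$ respectively. The first estimate is a weighted computation of the classical kind; compare \cite{TZ}.

\begin{lm}\label{lc}
For $\lambda$ large, depending only on $\varrho$, every admissible $z$ satisfies, with $w=e^\ell z$ and $Z=e^\ell g$,
$$\|L_\pm w\|^2+\lambda[z]_1^2\le2[f]_0^2\mp\E\langle L_\pm w(s),w(s)\rangle\mp(L_\pm Z,Z).$$
\end{lm}
\begin{proof}
Write $L=L_\pm$, and let $A=-2\lambda\nabla\psi\cdot\nabla-\lambda\Delta\psi$, which is skew-symmetric. Then
$$dw=\pm(Lw+Aw)\,dt+e^\ell f\,dt+Z\,dW.$$
It\^o's formula for $\pm\langle Lw,w\rangle$ gives
$$\mp\E\langle Lw(s),w(s)\rangle\mp(LZ,Z)=2\|Lw\|^2\pm2(Lw,e^\ell f)+\E\int_s^{t_1}\mathcal C\,dt,$$
where $\mathcal C=2\langle Lw,Aw\rangle+\gamma''|w|^2$. Since $\Delta\psi$ is constant, integration by parts gives
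$$\mathcal C=\int_D\Big[4\lambda\psi''(\nabla w,\nabla w)+\big(4\lambda^3\psi''(\nabla\psi,\nabla\psi)+\gamma''\big)w^2\Big].$$
Now $\psi''\ge-2/\varrho$ and $\psi''(\nabla\psi,\nabla\psi)\ge M-4/\varrho$. Also $|\nabla w|^2\le|Lw||w|+4\lambda^2|w|^2$ by \eqref{form}. Therefore
$$\mathcal C\ge-\frac{8\lambda}\varrho|\nabla w|^2+\Big(7+\frac{32}\varrho\Big)\lambda^3|w|^2\ge\lambda|\nabla w|^2+3\lambda^3|w|^2-\Big(1+\frac8\varrho\Big)\lambda|Lw||w|.$$
For large $\lambda$, the term subtracted last is at most $\frac12|Lw|^2+2\lambda^3|w|^2$. Finally, $2|(Lw,e^\ell f)|\le\frac12\|Lw\|^2+2[f]_0^2$.
\end{proof}

The next estimate is the key to Theorem \ref{T2}. Its right-hand side contains only the \emph{difference} of the two martingale integrands.

\begin{prop}\label{refl}
There are $\varepsilon_1,C>0$ such that the following holds for large $\lambda$. Assume \eqref{ell}, $\gamma'(s)=0$ and $|\gamma'|\le\varepsilon_1\lambda^{3/2}$. Let $z$ and $\tilde z$ be admissible solutions of
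$$dz=(-\Delta z+f)\,dt+g\,dW,\qquad d\tilde z=(\Delta\tilde z+\tilde f)\,dt+\tilde g\,dW,\qquad z(s)=\tilde z(s).$$
Then
$$\lambda[z]_1^2+\lambda[\tilde z]_1^2+\lambda^{3/2}[g]_0^2\le C\big([f]_0^2+[\tilde f]_0^2+\lambda^{1/2}[\tilde g-g]_1^2\big).$$
\end{prop}
\begin{proof}
Let $w,\tilde w,Z,\tilde Z$ be the products of $z,\tilde z,g,\tilde g$ with $e^\ell$. Put
$$\mathcal E=\|L_-w\|^2+\lambda[z]_1^2+\lambda[\tilde z]_1^2,\qquad\mathcal D=[f]_0^2+[\tilde f]_0^2.$$
It\^o's formula for $|w|^2$ and the bound $\|w\|^2\le\lambda^{-3}\mathcal E$ give
\begin{equation}\label{r1}
\E|w(s)|^2+[g]_0^2=2(L_-w-e^\ell f,w)\le C\lambda^{-3/2}(\mathcal E+\mathcal D).
\end{equation}
The right-hand side of Lemma \ref{lc} for $z$ is nonnegative. By \eqref{form}, this implies
$$\|\nabla Z\|^2\le2\mathcal D+4\lambda^2\big(\E|w(s)|^2+[g]_0^2\big).$$
Together with \eqref{r1}, we obtain
\begin{equation}\label{r2}
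[g]_1^2\le C\lambda^{1/2}(\mathcal E+\mathcal D).
\end{equation}
Now add the estimates of Lemma \ref{lc} for $z$ and $\tilde z$. The terms at time $s$ cancel, because there $w=\tilde w$ and $L_-=L_+$. Since $L_--L_+=-2\gamma'$,
\begin{align*}
\mathcal E&\le2\mathcal D+(L_-Z,Z)-(L_+\tilde Z,\tilde Z)\\
&\le2\mathcal D+2\varepsilon_1\lambda^{3/2}[g]_0^2+C[g]_1[\tilde g-g]_1+C[\tilde g-g]_1^2\\
&\le2\mathcal D+\big(C\varepsilon_1+\tfrac14\big)(\mathcal E+\mathcal D)+C\lambda^{1/2}[\tilde g-g]_1^2.
\end{align*}
The last line uses \eqref{r1}, \eqref{r2} and Young's inequality. Choose $\varepsilon_1$ with $C\varepsilon_1\le\frac14$ to bound $\mathcal E$. Then \eqref{r1} bounds $\lambda^{3/2}[g]_0^2$.
\end{proof}

To localize in time, choose smooth functions $\gamma_1\le0$ and $0\le\zeta_1\le1$ of $t$ such that
\begin{gather*}
\gamma_1=0\text{ and }\zeta_1=1\text{ for }t\le t_0+\tau/2,\qquad\zeta_1=0\text{ for }t\ge t_1,\qquad\gamma_1=-2\lambda\text{ on }\supp\zeta_1',\\
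|\zeta_1'|\le C/\tau,\qquad|\gamma_1'|\le C\lambda/\tau,\qquad|\gamma_1''|\le C\lambda/\tau^2.
\end{gather*}
If $\lambda\ge C\tau^{-2}$ with $C$ large, then $\gamma=\gamma_1$ satisfies the hypotheses of Proposition \ref{refl}. For this weight and $\zeta=\zeta_0\zeta_1$,
\begin{equation}\label{gap}
\begin{gathered}
\ell\le\lambda\ \text{ everywhere},\qquad\ell\ge-\delta\lambda\ \text{ where }x\in V\text{ and }\gamma(t)=0,\\
\ell\le-2\delta\lambda\ \text{ where $x\notin E$ and some derivative of $\zeta$ is nonzero.}
\end{gathered}
\end{equation}

\begin{lm}\label{detloc}
There are a neighborhood $V'\subset D$ of $x_0$, a compact set $E'\subset B\cap\overline D$ and $C>0$ with the following property. Let $X\in L^2(s,t_1;H^2(D))^{r+1}$ satisfy in $D$ the bulk equations and initial conditions of \eqref{det}. Then, for $\lambda\ge C\tau^{-2}$,
$$\int_s^{t_0}\!\!\int_{V'}|X|^2\le e^{C\lambda}\mathsf A+e^{-\lambda/C}\mathsf B,$$
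where
$$\mathsf A=\int_s^{t_1}\!\!\int_{E'}(|X|^2+|\nabla X|^2)+\int_s^{t_1}\!\!\int_D|f|^2,\qquad\mathsf B=\int_s^{t_1}\!\!\int_D(|X|^2+|\nabla X|^2).$$
\end{lm}
\begin{proof}
Let $\hat D\subset V$ be a ball centered at $x_0$, with associated $\hat\delta,\hat E,\hat V,\hat\zeta_0$. Put $V'=\hat V$ and $E'=E\cup\hat E$.

\emph{Step 1: times away from $s$.} Let $\Lambda\ge1$. Choose $\gamma_2,\zeta_2$ like $\gamma_1,\zeta_1$, but at the left endpoint and on the scale $\Lambda/\lambda$. Thus $\gamma_2=0$ and $\zeta_2=1$ for $t\ge s+\Lambda/\lambda$, $\zeta_2(s)=0$, and $\gamma_2=-2\lambda$ on $\supp\zeta_2'$. Moreover,
$$|\zeta_2'|\le C\lambda/\Lambda,\qquad|\gamma_2'|\le C\lambda^2/\Lambda,\qquad|\gamma_2''|\le C\lambda^3/\Lambda^2.$$
Fix $\Lambda$ so large that $\gamma=\gamma_1+\gamma_2$ satisfies \eqref{ell}. We may assume $2\Lambda/\lambda\le\tau/2$. Property \eqref{gap} holds for $\zeta=\zeta_0\zeta_1\zeta_2$.

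Apply Lemma \ref{lc}, with $g=0$, to the components of $\zeta X$, and absorb the zero-order terms:
\begin{equation}\label{cut}
\lambda^3[\zeta X]_0^2\le C\big([\zeta f]_0^2+[\zeta_tX]_0^2+[\,[\Delta,\zeta]X\,]_0^2\big).
\end{equation}
Since $|\zeta_t|\le C\lambda$, \eqref{gap} gives
\begin{equation}\label{old}
\int_{s+\Lambda/\lambda}^{t_0+\tau/2}\!\int_V|X|^2\le e^{3\lambda}\mathsf A+e^{-2\delta\lambda}\mathsf B.
\end{equation}

\emph{Step 2: times near $s$.} Work on $(s,s+2\Lambda/\lambda)\times\hat D$, with the parameter and weight
$$\hat\lambda=\lambda\min\{\delta/4,\hat\delta/(8\Lambda)\},\qquad\gamma=2\hat\lambda^2(t-s)\in[0,\hat\delta\hat\lambda/2].$$
Let $\zeta$ be the product of $\hat\zeta_0$ and a time cutoff equal to $1$ on $[s,s+\Lambda/\lambda]$ and to $0$ at $s+2\Lambda/\lambda$, with $|\zeta_t|\le C\lambda$.

The term at time $s$ in Lemma \ref{lc} vanishes for $\zeta X_k$, $k\ge1$. It is nonpositive for $\zeta X_0$, because $\gamma'\ge\hat\lambda^2|\nabla\psi|^2$. So \eqref{cut} holds with $\hat\lambda$ in place of $\lambda$. Here $\ell\le\frac54\hat\lambda$ everywhere, $\ell\ge-\hat\delta\hat\lambda$ on $\hat V$, and $\ell\le-\frac32\hat\delta\hat\lambda$ on $\supp\nabla\hat\zeta_0\setminus\hat E$. Hence
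$$\int_s^{s+\Lambda/\lambda}\!\!\int_{\hat V}|X|^2\le e^{4\hat\lambda}\Big(\mathsf A+\int_{s+\Lambda/\lambda}^{s+2\Lambda/\lambda}\!\!\int_V|X|^2\Big)+e^{-\hat\delta\hat\lambda}\mathsf B.$$
Insert \eqref{old}, use $4\hat\lambda\le\delta\lambda$, and add the two estimates.
\end{proof}

\section{Null controllability}\label{s6}
Both theorems follow from an observability inequality.

\begin{prop}\label{obs}
Under the assumptions of Theorem \ref{T1}, put $\iota=1$. Under those of Theorem \ref{T2}, put $\iota=0$. With the corresponding weight $\rho$ and $\kappa$ large,
\begin{equation}\label{oi}
\E|\phi(0)|^2+\|\rho^{-1}\phi\|^2\le C(\Ob+\iota\|\Phi\|^2)\qquad\text{for all }(\phi_T,F).
\end{equation}
\end{prop}

For $\iota=1$, take $\varepsilon=\min(\varepsilon_0,T/3)$. Proposition \ref{glob} gives the estimate on $(\varepsilon,T)$, and Lemma \ref{short} with $s=0$ gives it on $[0,\varepsilon]$. The next three subsections treat $\iota=0$.

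\subsection{Two reductions}
We first remove $\sigma$. Let
$$\mathcal G(t)=\exp\Big(\int_0^t\sigma\,dW-\int_0^t\sigma^2\Big),\qquad d\mathbb Q=\mathcal G(T)^2\,d\mathbb P,\qquad\widetilde W(t)=W(t)-2\int_0^t\sigma.$$
The process $\mathcal G^2$ is a martingale. By Girsanov's theorem, $\widetilde W$ is a $\mathbb Q$-Brownian motion. Every square integrable $(\mathbb Q,\F_t)$-martingale is a constant plus a stochastic integral against $\widetilde W$ \cite[Lemma 1.6.7]{KS}.

By It\^o's formula, the processes $\phi/\mathcal G$, $(\Phi-\sigma\phi)/\mathcal G$, $h^k/\mathcal G$ and $R/\mathcal G$ satisfy \eqref{adj} with $\widetilde W$ and with the coefficients
$$\widetilde B_1=B_1+\sigma B_2-\tfrac12\sigma^2,\qquad\widetilde B_2=B_2-\sigma.$$
For adapted $X$ we have $\E_{\mathbb Q}|X(t)/\mathcal G(t)|^2=\E|X(t)|^2$. So \eqref{oi} with $\iota=0$ is unchanged. Returning to the original notation, we may assume (H2), (H3) and
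\begin{equation}\label{red}
a_2=0,\quad a_1=\bar a+c\quad\text{in }G\setminus K,\qquad b_2=0,\quad b_1=\bar b+c.
\end{equation}
In particular $a_2\in L^\infty_\F(0,T;W^{3,\infty}(G))$.

The second reduction transfers deterministic estimates to processes.

\begin{lm}\label{layers}
Let $X$ and $f$ be adapted and square integrable, with values in the spaces of Lemma \ref{detglob} or Lemma \ref{detloc}. Suppose that they satisfy the hypotheses of that lemma with $s=0$, except that $dX_0$ contains an additional square integrable term $g\,dW$. Then the conclusion holds with expectations on both sides.
\end{lm}
\begin{proof}
Let $H$ be a separable Hilbert space and $X\in L^2_\F(0,t_1;H)$. Apply martingale representation to $X$ as an $L^2(0,t_1;H)$-valued random variable. Since $X$ is adapted, this gives a kernel $X^s(t)$, $s<t$, such that
$$X(t)=\E X(t)+\int_0^tX^s(t)\,dW(s).$$
For $t'\le t_1$, It\^o's isometry gives
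\begin{equation}\label{pars}
\E\int_0^{t'}|X|_H^2\,dt=\int_0^{t'}|\E X|_H^2\,dt+\E\int_0^{t'}\!\!\int_s^{t'}|X^s(t)|_H^2\,dt\,ds.
\end{equation}
The kernel is unique, so taking kernels commutes with deterministic bounded operators in space.

If $dX=b\,dt+g\,dW$, the stochastic Fubini theorem gives $X^s(t)=g(s)+\int_s^tb^s$. The coefficients of \eqref{det} are deterministic, and $X_1,\dots,X_r$ have no martingale part. Hence, for almost every $s$ and almost surely, $X^s$ solves \eqref{det} on $(s,t_1)$ with source $f^s$ and with $X_k^s(s)=0$ for $k\ge1$. Likewise $\E X$ solves \eqref{det} on $(0,t_1)$. Apply the deterministic estimate, which is uniform in $s$, and integrate by means of \eqref{pars}.
\end{proof}

\subsection{Propagation of smallness}
For $V\subset G$, put
$$n(t)=\E\int_0^t|\phi|_{\LL}^2,\qquad\|X\|_{t,V}^2=\E\int_0^t\!\!\int_V|X|^2.$$
Let $X$ be a process determined by $(\phi_T,F)$. We call it \emph{tame on $V$} if there is $C$ such that, for all data and all $0<t_0<t_1=t_0+\tau<T$,
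$$\|X\|_{t_0,V}^2\le C\tau^{-C}(\Ob+n(t_1)).$$
We call it \emph{small on $V$} if, with the same quantifiers,
$$\|X\|_{t_0,V}^2\le e^{C\lambda}\Ob+e^{-\lambda}n(t_1)\qquad\text{for all }\lambda\ge C\tau^{-2}.$$
It is \emph{locally} tame or small in an open set if it is so on every compact subset. By definition, $R$ is small on $G$ and $\phi$ is small on $G_0$.

We use the following rule. If $X'$ is small on $V'$, $X''$ is tame on $V''$, and
\begin{equation}\label{rule}
\|X\|_{t_0,V}^2\le e^{C\lambda}\|X'\|_{t_1,V'}^2+e^{-\lambda/C}\|X''\|_{t_1,V''}^2\qquad\text{for all }\lambda\ge C\tau^{-2},
\end{equation}
then $X$ is small on $V$. Finitely many terms of each kind are allowed. To see this, use \eqref{rule} with $\tau/2$, and then the definitions for $X'$ and $X''$ with $\tau/2$, the former with parameter $(C+1)\lambda$. Constants and powers of $\tau^{-1}$ are absorbed by enlarging $C$ and rescaling $\lambda$.

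In particular, suppose that $X$ is small on a ball and that its derivatives up to order $j$ are tame there. Then its derivatives up to order $j-1$ are small there. This follows from \eqref{rule} and the inequality $|X|_{H^{j-1}}^2\le\epsilon|X|_{H^j}^2+C\epsilon^{1-j}|X|^2$ with $\epsilon=e^{-\lambda}$.

From now on $X=(\phi,h^1,\dots,h^r)$.

\begin{lm}\label{tame}
The derivatives of $X$ up to order $2$, and those of $\Phi$ up to order $1$, are locally tame in $G$. If $p_j$ is constant on an open subset of $V_K$, the derivatives of $h^j$ up to order $4$ are locally tame in that subset.
\end{lm}
\begin{proof}
By \eqref{ef}, $\E\int_0^t|h^k|_{\HH^1}^2\le Cn(t)$. Averaging \eqref{eb} over the terminal time in $(t_0,t_1)$ then gives
\begin{equation}\label{apr}
\E|\phi(0)|^2+\E\int_0^{t_0}(|\phi|_{\HH^1}^2+|\Phi|^2)\le C\tau^{-1}(\Ob+n(t_1)).
\end{equation}
Multiply $\phi$ and $h^k$ by cutoffs in space and time, and apply \eqref{reg}. This proves the first assertion. For the second, apply the forward estimate in \eqref{reg} to $h^j$ twice more, with nested cutoffs. By (H2), the drift source lies in $H^1$ and then in $H^2$, while the diffusion term lies in $H^2$ and then in $H^3$.
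\end{proof}

\begin{prop}\label{small}
$X$ is locally small in $G$.
\end{prop}
\begin{proof}
Identity \eqref{loc} with $\xi=\xi_k(x)\zeta_1(t)$ gives
$$\|h^k\|^2_{t_0,\frac12\omega_k}\le C\Ob+C\tau^{-1}\Ob^{1/2}n(t_1)^{1/2}.$$
So $h^k$ is small on $\frac12\omega_k$.

Let $B\subset G$ be a ball and $x_0\in\partial B\cap G$. We show that smallness passes from $B$ to a neighborhood of $x_0$. We use the notation of Section \ref{slocal} with $s=0$, taking $D$ as small as needed. Put $\gamma=\gamma_1$, $\zeta=\zeta_0\zeta_1$, and
\begin{gather*}
z_0=\zeta\phi,\qquad g=\zeta\Phi,\qquad z_k=\zeta h^k,\\
e_0=\zeta_t\phi+[\Delta,\zeta]\phi-\zeta R,\qquad e_k=\zeta_th^k-[\Delta,\zeta]h^k.
\end{gather*}
By Lemma \ref{tame}, $z_0$ and $z_k$ are admissible solutions of
\begin{align*}
dz_0&=(-\Delta z_0+f)\,dt+g\,dW,\qquad f=-a_1z_0-a_2g+\textstyle\sum_kd_kz_k+e_0,\\
dz_k&=(\Delta z_k+a_1z_k+p_kz_0+e_k)\,dt+a_2z_k\,dW,\qquad z_k(0)=0.
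\end{align*}
Multiplication by a Lipschitz function is bounded for $[\cdot]_1$, uniformly in $\lambda\ge1$. Thus Proposition \ref{refl}, applied to the pair $(0,z_k)$, gives for large $\lambda$
\begin{equation}\label{hk}
\lambda[z_k]_1^2\le C\big([z_0]_0^2+[e_k]_0^2\big).
\end{equation}

\emph{Case 1: $x_0\in G_0$, and $h^k$ is locally small in $B$.} Take $D\subset G_0$. By \eqref{hk} and \eqref{gap},
$$\|h^k\|_{t_0,V}^2\le e^{C\lambda}\big(\Ob+\|(h^k,\nabla h^k)\|_{t_1,E}^2\big)+e^{-\delta\lambda}\|(h^k,\nabla h^k)\|_{t_1,D}^2.$$
By interpolation, $\nabla h^k$ is small on $E$. Hence $h^k$ is small on $V$.

\emph{Case 2: $x_0\in K\setminus G_0$, and $X$ is locally small in $B$.} By \eqref{pconst}, we can take $D\Subset V_K$ such that some $p_j$ equals a constant $p>0$ near $\overline D$. Set
$$\tilde z=z_0+\frac2p\Delta z_j.$$
Then $\tilde z(0)=z_0(0)$. Since $-\Delta z_0+\frac2p\Delta(\Delta z_j+pz_0)=\Delta\tilde z$, we find
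$$d\tilde z=\Big(\Delta\tilde z+f+\frac2p\Delta(a_1z_j+e_j)\Big)dt+\Big(g+\frac2p\Delta(a_2z_j)\Big)dW.$$
This solution is admissible by Lemma \ref{tame}. Put
$$\mathcal N=\lambda[z_0]_1^2+\lambda[\tilde z]_1^2+\lambda^{3/2}[g]_0^2+\lambda^3\sum_{k\ge1}[z_k]_1^2.$$
The identity $\|\nabla^2w\|=\|\Delta w\|$ for $w=e^\ell z_j$ gives $[\nabla z_j]_1\le C([\Delta z_j]_0+\lambda[z_j]_1)$. Using (H2) and $\Delta z_j=\frac p2(\tilde z-z_0)$, we deduce
$$[\Delta(a_1z_j)]_0^2+[\Delta(a_2z_j)]_1^2\le C\big([\Delta z_j]_1^2+\lambda^2[z_j]_1^2\big)\le C\lambda^{-1}\mathcal N.$$
Also $[f-e_0]_0^2+\lambda^2[z_0]_0^2\le C\lambda^{-1}\mathcal N$. Apply Proposition \ref{refl} to $(z_0,\tilde z)$, and add $\lambda^2$ times \eqref{hk} for every $k$:
$$\mathcal N\le C\lambda^{-1/2}\mathcal N+C\Big([e_0]_0^2+[\Delta e_j]_0^2+\lambda^2\sum_{k\ge1}[e_k]_0^2\Big).$$
The first term on the right is absorbed. Let $X^\sharp$ consist of $X$, $\nabla X$ and the derivatives of $h^j$ up to order $3$. By \eqref{gap},
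$$\|X\|_{t_0,V}^2\le e^{C\lambda}\big(\Ob+\|X^\sharp\|_{t_1,E}^2\big)+e^{-\delta\lambda}\|X^\sharp\|_{t_1,D}^2.$$
By Lemma \ref{tame} and interpolation, $X^\sharp$ is tame on $D$ and small on $E$. Hence $X$ is small on $V$.

\emph{Case 3: $x_0\notin K$, and $X$ is locally small in $B$.} Take $D$ disjoint from $K$. If $c\equiv0$, then by \eqref{red} Lemmas \ref{detloc} and \ref{layers} apply to $X$, with $f_0=R$ and $f_k=0$ for $k\ge1$. The rule \eqref{rule} shows that $X$ is small near $x_0$.

If $c\not\equiv0$, let $\pi(t)=\exp\int_0^tc$. Both $\pi$ and $1/\pi$ are bounded. The processes $(\pi\phi,0,\dots,0)$ and $(0,h^1/\pi,\dots,h^r/\pi)$ solve \eqref{det} in $D$, in the sense of Lemma \ref{layers}, with zero coupling coefficients. Their sources are $\pi(R-\sum_kd_kh^k)$ and $p_k\phi/\pi$, respectively. By (H3), for small $D$, either all the $d_k$ or all the $p_k$ vanish on $D$. So one of the two processes has a small source, and it is small near $x_0$ as above. The source of the other is then small on a smaller ball $D$, and the same argument applies to it.

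\emph{Conclusion.} The points near which a given process is small form an open set. Suppose that this set meets a connected open set $O$ without containing it. Take a point of the set close to its boundary in $O$, and the largest ball $B$ around that point contained in the set. Then $\partial B$ contains a point of $O$ outside the set. Case 1 excludes this for $h^k$ and $O=G_*$. Thus $X$ is locally small in $G_*$. Cases 1--3 then exclude it for $X$ and $O=G$.
\end{proof}

\subsection{End of the proof of Proposition \ref{obs}}
Take $\zeta\in C_c^\infty(G)$ equal to $1$ near $K\cup\overline{\omega_1}$. If $c\not\equiv0$, let it also equal $1$ near $\overline{G_d}$. We apply Lemmas \ref{detglob} and \ref{layers} to $X-\zeta X$ if $c\equiv0$. Otherwise we apply them to $(\pi(\phi-\zeta\phi),0,\dots,0)$, with zero coupling coefficients. By \eqref{red}, in both cases the sources involve only $R$ and $[\Delta,\zeta]X$. Therefore
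$$n(t_0)\le e^{C/\tau^2}\big(\Ob+\|(X,\nabla X)\|_{t_1,\supp\zeta}^2\big).$$
By Proposition \ref{small}, interpolation and the argument for \eqref{rule}, there is $C_1>0$ such that
\begin{equation}\label{rec}
n(t_0)\le e^{C_1\lambda}\Ob+e^{-\lambda}n(t_0+\tau)\qquad\text{for all }\lambda\ge C_1\tau^{-2}.
\end{equation}

Fix $t\in(0,T)$. Define $q>1$, $s_j$ and $\lambda_j$ by
$$q^2=\frac{C_1+2}{C_1+1},\qquad s_j=T-(T-t)q^{-j},\qquad\lambda_j=\frac{C_1}{(s_{j+1}-s_j)^2}=\lambda_0q^{2j}.$$
Then \eqref{rec} gives
$$e^{-(C_1+1)\lambda_j}n(s_j)\le e^{-\lambda_j}\Ob+e^{-(C_1+1)\lambda_{j+1}}n(s_{j+1}).$$
Sum over $j\ge0$, using $n(T)<\infty$ and $\lambda_0\ge C_1/T^2$. We obtain
$$n(t)\le e^{C_2/(T-t)^2}\Ob.$$
For $\rho=e^{\kappa/(T-t)^2}$ with $2\kappa>C_2$, it follows that
$$\|\rho^{-1}\phi\|^2=-\int_0^T(\rho^{-2})'\,n\,dt\le C\Ob.$$
Finally, \eqref{apr} with $t_0=\tau=T/3$ gives $\E|\phi(0)|^2\le C\Ob$.\qed

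\subsection{Proof of Theorems \ref{T1} and \ref{T2}}
We return to the original coefficients and probability. Since $\rho$ is increasing, \eqref{eb} gives $\|\rho f_d\|\le C\sum_i\|\rho y_{i,d}\|$. By \eqref{oi}, the linear form
$$(R,\chi_{G_0}\phi,\iota\Phi)\longmapsto\E\langle Y_0,\phi(0)\rangle+(f_d,\phi)$$
is well defined and bounded on a subspace of $\mathcal H^3$. By the Hahn--Banach and Riesz theorems, there are $\widehat Y,U\in\mathcal H$ and $u_1\in L^2_\F(0,T;L^2(G_0))$ such that, for all $(\phi_T,F)$,
\begin{equation}\label{riesz}
\E\langle Y_0,\phi(0)\rangle+(f_d,\phi)=(\widehat Y,F+\mathcal P^*\phi)-(\chi_{G_0}u_1,\phi)-\iota(U,\Phi).
\end{equation}
Moreover,
$$\|u_1\|^2+\|U\|^2\le C\big(\E|Y_0|^2+\|\rho f_d\|^2\big).$$

Put $(u_2,u_3)=\iota U$. Let $Y$ solve \eqref{fw} with this diffusion control and with $f=\chi_{G_0}u_1-\mathcal P\widehat Y+f_d$. Comparing \eqref{dual} with \eqref{riesz}, we get
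$$\E\langle Y(T),\phi_T\rangle+(Y-\widehat Y,F)=0\qquad\text{for all }(\phi_T,F).$$
Hence $Y(T)=0$ and $Y=\widehat Y$, so $Y$ solves the optimality system \eqref{opt}. Define the $v_i$ by \eqref{ne}. Then $Y$ is the solution of \eqref{state}, and the $v_i$ form a Nash equilibrium by Proposition \ref{nash}. When $\iota=0$ we have $u_2=u_3=0$.\qed

\section{Conclusion and discussion}\label{s7}
Under the rank condition \eqref{rank}, Stackelberg--Nash null controllability holds for any number of followers and all positive cost parameters. Under (H1)--(H3) as well, one leader suffices. We close with some comments on the scope of these results.
\begin{itemize}
\item The boundary conditions enter only through Section \ref{s3} and Lemma \ref{known}. The same proofs therefore apply to Dirichlet conditions in any dimension $N\ge1$. In the example of \cite{HL}, $G=(0,10)$, $G_0=(1,2)$, $a_1=0$ and $a_2\in C_c^\infty((6,7))$, and null controllability by one drift control fails. It is restored by one follower who acts on $(6,7)$, has target zero, and observes any open set meeting $G_0$.
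\item If all the $G_i$ lie in $G_0$, a successful single leader and the followers add up to one null control supported in $G_0$. For Dirichlet conditions, the same example thus shows that the restriction on the location of $K$ cannot simply be dropped. We have not proved such a counterexample for dynamic boundary conditions.
\item For space-independent coefficients that are the same in the bulk and on the boundary, Remark \ref{examples} answers the one-leader question of \cite{OBEM} when the coefficients are deterministic. When they are random, it does so under a geometric condition. We leave open the case of random $c$ in which $\overline{G_d}$ meets $\Gamma$, or meets some $\partial G_i$ outside $G_0$.
\item Theorem \ref{T2} does not cover noise coefficients that vary in space near $\Gamma$, or that differ between the bulk and the boundary.
\item The exponent $2$ in the weight of Theorem \ref{T2} comes from the condition $|\gamma'|\le\varepsilon_1\lambda^{3/2}$ in Proposition \ref{refl}. We do not know whether it can be lowered to $1$.
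\end{itemize}

\begin{thebibliography}{99}
\bibitem{AFGS} F. D. Araruna, E. Fern\'andez-Cara, S. Guerrero and M. C. Santos, New results on the Stackelberg--Nash exact control of linear parabolic equations, \emph{Systems Control Lett.} 104 (2017), 78--85.
\bibitem{AFS} F. D. Araruna, E. Fern\'andez-Cara and M. C. Santos, Stackelberg--Nash exact controllability for linear and semilinear parabolic equations, \emph{ESAIM Control Optim. Calc. Var.} 21 (2015), 835--856.
\bibitem{BEG} M. Badra, S. Ervedoza and S. Guerrero, Local controllability to trajectories for non-homogeneous incompressible Navier--Stokes equations, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 33 (2016), 529--574.
\bibitem{BBEM} M. Baroun, S. Boulite, A. Elgrou and L. Maniar, Null controllability for stochastic parabolic equations with dynamic boundary conditions, \emph{J. Dyn. Control Syst.} 29 (2023), 1727--1756.
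\bibitem{BBEM2} M. Baroun, S. Boulite, A. Elgrou and L. Maniar, Null controllability for backward stochastic parabolic convection-diffusion equations with dynamic boundary conditions, arXiv:2401.04816.
\bibitem{BMO} I. Boutaayamou, L. Maniar and O. Oukdach, Stackelberg--Nash null controllability of heat equation with general dynamic boundary conditions, \emph{Evol. Equ. Control Theory} 11 (2022), 1285--1307.
\bibitem{EO1} A. Elgrou and O. Oukdach, Multi-objective and hierarchical control for coupled stochastic parabolic systems, arXiv:2501.12533.
\bibitem{EO2} A. Elgrou and O. Oukdach, Stackelberg--Nash controllability for abstract stochastic evolution equations and applications, arXiv:2502.05616.
\bibitem{EOR} A. Elgrou, O. Oukdach and A. Rhandi, A hierarchical robust control strategy for stochastic Kuramoto--Sivashinsky--Korteweg--de Vries equations, arXiv:2604.10714.
\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov, \emph{Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.
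\bibitem{HP} V. Hern\'andez-Santamar\'ia and L. Peralta, Controllability of the stochastic heat equation with spatially dependent or nonlinear noise, arXiv:2612.04791.
\bibitem{HL} F. Huang and Z. Liu, A counterexample to single-control null controllability of stochastic heat equations, arXiv:2611.34337.
\bibitem{KS} I. Karatzas and S. E. Shreve, \emph{Methods of Mathematical Finance}, Springer, 1998.
\bibitem{KM} A. Khoutaibi and L. Maniar, Null controllability for a heat equation with dynamic boundary conditions and drift terms, \emph{Evol. Equ. Control Theory} 9 (2020), 535--559.
\bibitem{LR} G. Lebeau and L. Robbiano, Contr\^ole exact de l'\'equation de la chaleur, \emph{Comm. Partial Differential Equations} 20 (1995), 335--356.
\bibitem{Lu} Q. L\"u, Some results on the controllability of forward stochastic heat equations with control on the drift, \emph{J. Funct. Anal.} 260 (2011), 832--851.
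\bibitem{LW} Q. L\"u and Y. Wang, Null controllability of a stochastic parabolic equation with a space-dependent analytic noise coefficient, arXiv:2609.28937.
\bibitem{MMS} L. Maniar, M. Meyries and R. Schnaubelt, Null controllability for parabolic equations with dynamic boundary conditions, \emph{Evol. Equ. Control Theory} 6 (2017), 381--407.
\bibitem{Mi} L. Miller, A direct Lebeau--Robbiano strategy for the observability of heat-like semigroups, \emph{Discrete Contin. Dyn. Syst. Ser. B} 14 (2010), 1465--1485.
\bibitem{OBEM} O. Oukdach, S. Boulite, A. Elgrou and L. Maniar, Multi-objective control for stochastic parabolic equations with dynamic boundary conditions, arXiv:2405.15730.
\bibitem{OBEM2} O. Oukdach, S. Boulite, A. Elgrou and L. Maniar, Stackelberg--Nash null controllability for stochastic parabolic equations, arXiv:2407.20366.
\bibitem{TZ} S. Tang and X. Zhang, Null controllability for forward and backward stochastic parabolic equations, \emph{SIAM J. Control Optim.} 48 (2009), 2191--2216.
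\bibitem{YZ} Y. Yu and J.-F. Zhang, Two multiobjective problems for stochastic degenerate parabolic equations, \emph{SIAM J. Control Optim.} 61 (2023), 2708--2735.
\end{thebibliography}
\end{document}
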